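# A Sufficient And Necessary Condition For Stochastic Approximation Diffusions With Arbitrary Schedules, And Where It Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diffusion $dx_t=\eta(t)(-\nabla H(x_t)dt+\beta(t)dB_t)$, where $H\in C^2(\mathbb R^N)$ is confining and $\eta,\beta$ are arbitrary positive continuous functions. Cut time into blocks on which $\eta$ has integral one. We prove that $x_t$ approaches the critical set in probability if and only if there are infinitely many blocks and the integral of $\eta^2\beta^2$ over the $n$th block tends to zero. This holds for every such $H$ when $N=1$. It holds in every dimension when the local minima form a closed set and the critical values are countable. For $N\ge2$ the condition is not sufficient for all smooth $H$, and we determine exactly which nonincreasing bounds on the noise restore convergence.

## 1 Introduction

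A continuous-time model of the Robbins–Monro algorithm [15] is

$$dx_t=\eta(t)\big(-\nabla H(x_t)dt+\beta(t)dB_t\big),\tag{1}$$

where $B_t$ is a Brownian motion in $\mathbb R^N$. We call a pair of positive continuous functions $(\eta,\beta)$ on $[0,\infty)$ a *schedule*. The classical sufficient conditions for convergence [13] are

$$\int_0^\infty\eta(t)dt=\infty,\tag{2}$$

$$\int_0^\infty\eta^2(t)\beta^2(t)dt<\infty.\tag{3}$$

Theorem 1 of Feng and Liu [8] states that $x_t$ approaches the critical set in probability exactly when (2) holds and $\beta\sqrt\eta\to0$. It presupposes that $\beta\sqrt\eta$ has a limit and that $H$ has finitely many local minima. This leaves a question: *what is the condition when nothing is assumed about the schedule, and for which $H$ is it valid?*

When (2) holds, define $t_n$ and $\theta_n$ by

$$\int_0^{t_n}\eta(t)dt=n,\qquad \theta_n=\int_{t_n}^{t_{n+1}}\eta^2(t)\beta^2(t)dt .$$

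Condition (3) asks that $\sum\theta_n<\infty$. We show that the exact condition, together with (2), is $\theta_n\to0$, in two cases (Theorem 1):

- $N=1$, with no assumption on the critical set;
- any $N$, when the local minima form a closed set and the critical values are countable.

Theorem 2 extends this to vector fields with a suitable Lyapunov function.

For $N\ge2$ some assumption on the critical set is unavoidable. We construct a smooth $H$ for which convergence fails although $\beta=1$, $\eta\to0$ and (2) holds. More precisely, under (2), a nonincreasing bound on $\eta\beta^2$ guarantees convergence for all smooth confining $H$ if and only if it is $o(1/\log\int_0^t\eta)$ (Theorem 3).

The closest earlier results are of three kinds.

- For scalar equations with one globally stable equilibrium, almost sure convergence is characterized in [5, 2, 1]. The block integrals $\theta_n$ are taken from that work.
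- For general drifts, Benaïm [3] obtains almost sure convergence when the noise intensity is $o(1/\log\int_0^t\eta)$. For larger vanishing noise, Benaïm and Schreiber [4] describe the time averages.
- Annealing theory [6, 10] controls the law at a given time for monotone or logarithmic schedules.

With several wells and an irregular schedule there is a further difficulty. The noise might gather probability near an unstable point and release it all at once, so that $x_t$ is on a slope at a prescribed time. Time averages and finite-time large deviation bounds do not exclude this, and Section 3 shows that it happens.

We use the time change of [7, 8], and we compare exponential clocks in the spirit of [9, 10]. The one-dimensional proof uses Siegmund duality [16] and reflection coupling [12]. The counterexample is related to the temperature ratchets of [14].

Throughout, $H\in C^2(\mathbb R^N)$ is *confining*: for some $c_0,r_0>0$,

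$$x\cdot\nabla H(x)\ge c_0|x|\qquad(|x|\ge r_0).\tag{4}$$

This replaces the condition at infinity in [8]. The starting point $x_0$ is deterministic and arbitrary.

## 2 Convergence To Critical Points

### 2.1 With Gradient

Let $\mathcal A_H=\{\nabla H=0\}$. Let $\mathcal M_H\subset\mathcal A_H$ be the set of local minimum points, strict or not. We write $x_t\to S$ when $\operatorname{dist}(x_t,S)\to0$.

**Theorem 1** *Assume (4) and one of the following:*

*(a) $N=1$;*

*(b) $\mathcal M_H$ is closed and $H(\mathcal A_H)$ is at most countable.*

*Then, for every schedule, $x_t\to\mathcal A_H$ in probability if and only if*

$$\int_0^\infty\eta(t)dt=\infty\qquad\text{and}\qquad\lim_{n\to\infty}\theta_n=0.\tag{5}$$

*Suppose that (b) and (5) hold. If*

$$\sum_n e^{-c/\theta_n}<\infty\quad\text{for all }c>0,\tag{6}$$

*the convergence is almost sure. If (6) fails, then $x_t\to\mathcal M_H$ in probability.*

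If $\lim\beta\sqrt\eta$ exists, (5) reduces to the condition of [8]. In general (5) allows $\beta\sqrt\eta$ to be unbounded. Hypothesis (b) covers all functions with finitely many critical points, however degenerate, and all Morse–Bott functions. Under (5) alone one cannot replace $\mathcal A_H$ by $\mathcal M_H$, since a degenerate inflection point can attract the process [11].

**Proof** Put $s=s(t)=\int_0^t\eta$, $X_s=x_{t(s)}$, $\sigma(s)=(\beta\sqrt\eta)(t(s))$ and $R=-\nabla H$. For a Brownian motion $W$,

$$dX_s=R(X_s)ds+\sigma(s)dW_s,\qquad\theta_n=\int_n^{n+1}\sigma^2(s)ds.\tag{7}$$

Let $\Phi$ be the flow of $R$, and let $P_{m,x}$ be the law of (7) started from $x$ at time $m$. Call $a\in\mathbb R$ *regular* if $a\notin H(\mathcal A_H)$. By (4), the set $\mathcal A_H$ and the sublevel sets of $H$ are compact.

Steps 1–5 assume (5) and prove sufficiency. Step 6 proves necessity.

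**Step 1. Tightness.** For $F(x)=\exp\sqrt{1+|x|^2}$, condition (4) gives

$$R\cdot\nabla F+\tfrac12\sigma^2\Delta F\le(-c+C\sigma^2)F+C$$

with $c>0$. This excludes explosion for every schedule. It also gives

$$EF(X_s)\le F(x_0)e^{-cs+C\int_0^s\sigma^2}+C\int_0^se^{-c(s-r)+C\int_r^s\sigma^2}dr.$$

By (5), for every $\epsilon>0$ we have $\int_r^s\sigma^2\le\epsilon(s-r)+C_\epsilon$. So the right side is bounded and the laws of $X_s$ are tight.

Gronwall's inequality now shows that, for each fixed $u_0$,

$$\sup_{0\le u\le u_0}|X_{s+u}-\Phi_u(X_s)|\to0\quad\text{in probability as }s\to\infty.\tag{8}$$

Hence convergence to a compact forward invariant set need only be checked at integer times.

**Step 2. One block.** Let $K$ be compact. There is $C=C(K)$ with the following property. For every $\gamma>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, $x\in K$ and $|w|\le1$,

$$P_{n,x}\Big(\sup_{u\le1}|X_{n+u}-\Phi_u(x)|>\gamma\Big)\le2Ne^{-c/\theta_n},\tag{9}$$

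$$P_{n,x}\big(|X_{n+1}-\Phi_1(x+w)|\le\gamma\big)\ge\tfrac12e^{-C|w|^2/\theta_n}.\tag{10}$$

To see this, put $Z_u=\int_n^{n+u}\sigma\,dW$, $\mu(u)=\theta_n^{-1}\int_n^{n+u}\sigma^2$ and $z_u=\Phi_u(x+\mu(u)w)$. Then $z_u=x+\int_0^uR(z)+h_u$, where

$$\dot h_u=\sigma^2(n+u)\,\theta_n^{-1}D\Phi_u(x+\mu(u)w)\,w.$$

By Gronwall's inequality there is $\gamma'=\gamma'(K,\gamma)>0$ such that $\sup|Z-h|\le\gamma'$ implies $\sup_u|X_{n+u}-z_u|\le\gamma$. For $w=0$, the Gaussian maximal inequality gives (9).

In general, $\|h\|^2:=\int_0^1|\dot h_u|^2\sigma^{-2}(n+u)\,du\le C|w|^2/\theta_n$. The Cameron–Martin formula and the symmetry of $Z$ give

$$P(\sup|Z-h|\le\gamma')\ge e^{-\|h\|^2/2}P(\sup|Z|\le\gamma').$$

The last probability tends to one, which proves (10).

Call a compact set $D$ a *trap* if $\Phi_1(D)\subset\operatorname{int}D$. Finite unions of traps are traps, and $\{H\le a\}$ is a trap for regular $a$. Put

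$$S_c(m,n)=\sum_{k=m}^{n-1}e^{-c/\theta_k}.$$

By (9), each trap has a constant $c_D>0$ such that, for large $m$ and all $x\in D$,

$$P_{m,x}(X_k\notin D\text{ for some integer }k\in[m,n])\le2N\,S_{c_D}(m,n).\tag{11}$$

**Step 3. The case (6).** This is the argument of [3]. It uses only that regular values are dense.

Tightness and (11), applied to large sublevel sets, show that $(X_n)$ is almost surely bounded. By (9) and the Borel–Cantelli lemma,

$$\sup_{u\le1}|X_{n+u}-\Phi_u(X_n)|\to0\quad\text{almost surely}.$$

So for each regular $a$ and all large $n$, $H(X_n)\le a$ implies $H(X_{n+1})\le a$. Therefore $H(X_n)$ converges. Every limit point $z$ of $(X_n)$ then satisfies $H(\Phi_1z)=H(z)$, so it lies in $\mathcal A_H$. Thus $x_t\to\mathcal A_H$ almost surely.

**Step 4. Case (b) when (6) fails.** Fix an open set $O\supset\mathcal M_H$. We show that $P(X_n\in O)\to1$.

*A trap around the minima.* Let $z\in\mathcal M_H$ and $c=H(z)$. For $a\ge c$, let $K_a$ be the connected component of $\{H\le a\}$ that contains $z$.

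The set $K_c\cap\mathcal M_H\cap\{H=c\}$ is closed, by (b). It is also open in $K_c$: near any of its points $H\ge c$, so the nearby points of $K_c$ are local minima at level $c$. Hence $K_c\subset\mathcal M_H$.

A decreasing intersection of compact connected sets is connected, so $\bigcap_{a>c}K_a=K_c$. Thus $K_a\subset O$ for some regular $a>c$. The set $K_a$ is forward invariant, and its points with $H<a$ are interior points. So it is a trap with $z$ in its interior.

Finitely many such interiors cover the compact set $\mathcal M_H$. We obtain a trap $U\subset O$ with $\mathcal M_H\subset\operatorname{int}U$. For regular $a$, let $D_a$ be the trap $U\cup\{H\le a\}$.

*Passing one level.* Given $c\in\mathbb R$ and $\epsilon>0$, there are regular values $a'<c<b'$, arbitrarily close to $c$, such that for all large $n$

$$P_{n,x}(X_{n+1}\in D_{a'})\ge\tfrac12e^{-\epsilon/\theta_n}\qquad(x\in D_{b'}).\tag{12}$$

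Indeed, take $C$ from (10) for $K=\{H\le c+1\}$, and choose $r\in(0,1]$ with $Cr^2\le\epsilon$. The compact set $\{H\le c\}\setminus\operatorname{int}U$ contains no local minimum. So it is covered by the increasing open sets

$$\{x:\operatorname{dist}(x,\{H<a\})<r\},\qquad a<c.$$

One of them, with $a=a'$ regular, contains it. That set also contains $\{H\le b'\}\setminus\operatorname{int}U$ when $b'$ is close enough to $c$.

For $x$ in this last set, choose $|w|<r$ with $H(x+w)<a'$. Apply (10) with $\gamma$ smaller than the distance from $\Phi_1(D_{a'})$ to the complement of $D_{a'}$. This gives (12). For $x\in U$, (12) follows from (11).

*Clocks.* Since (6) fails, $\sum e^{-\epsilon_0/\theta_n}=\infty$ for some $\epsilon_0>0$. For $0<\epsilon\le\epsilon_0$, let $n_\epsilon(m)$ be the least $n$ with $S_\epsilon(m,n)\ge1$. It is nondecreasing in $m$ and in $\epsilon$. Also $S_\epsilon(m,n_\epsilon(m))\le2$ and $n_\epsilon(m)-m\to\infty$. Because $\theta_n\to0$,

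$$\sup_{n>m}\frac{S_{\epsilon'}(m,n)}{S_\epsilon(m,n)}\to0\quad(m\to\infty)\qquad\text{whenever }\epsilon'>\epsilon.\tag{13}$$

For regular $a,b$, write $b\rightsquigarrow a$ if for every $\epsilon\in(0,\epsilon_0]$

$$\inf_{x\in D_b}P_{m,x}\big(X_k\in D_a\text{ for some integer }k\in[m,n_\epsilon(m)]\big)\to1\quad(m\to\infty).$$

It suffices to check this for small $\epsilon$. The relation persists when $b$ is lowered or $a$ is raised. It is transitive by the strong Markov property, because (13) gives

$$n_{\epsilon/2}(n_{\epsilon/2}(m))\le n_\epsilon(m)\quad\text{for large }m.\tag{14}$$

The relation also controls the position at a prescribed time. Suppose that $b\rightsquigarrow a$ and $\epsilon'<\min(\epsilon_0,c_{D_a})$. For $k\ge n_{\epsilon'}(m)$, let $j\ge m$ be the largest integer with $S_{\epsilon'}(j,k)\ge1$. Then $n_{\epsilon'}(j)\le k$ and $S_{\epsilon'}(j,k)\le2$.

A process that is in $D_b$ at time $j$ therefore visits $D_a$ by time $k$ with probability $1-o(1)$. By (11) and (13), it is still there at time $k$ with probability $1-o(1)$. Hence

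$$P_{m,x}(X_k\notin D_a)\le P_{m,x}(X_j\notin D_b)+o(1),\tag{15}$$

where $o(1)\to0$ as $j\to\infty$, uniformly in $m,k,x$.

*All levels are passed.* Let $\mathcal Z$ be the set of $c\in\mathbb R$ for which there are no regular $a<c<b$ with $b\rightsquigarrow a$. This set is closed. By compactness and transitivity, $b\rightsquigarrow a$ whenever $a<b$ are regular and $[a,b]\cap\mathcal Z=\emptyset$.

If $[a,b]$ consists of regular values, the flow carries $\{H\le b\}$ into $\{H<a\}$ in bounded time. Then $b\rightsquigarrow a$ by (9). So $\mathcal Z\subset H(\mathcal A_H)$, and $\mathcal Z$ is at most countable.

Suppose that $c$ is an isolated point of $\mathcal Z$. Choose regular $a<c<b$ with $[a,b]\cap\mathcal Z=\{c\}$, and fix $\epsilon<\min(\epsilon_0,c_{D_b})$. Take $a'\in(a,c)$ and $b'\in(c,b)$ from (12), applied with $\epsilon/4$. Then $b\rightsquigarrow b'$ and $a'\rightsquigarrow a$.

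Choose $\epsilon'<\min(\epsilon/2,c_{D_{b'}})$, and put $k_0=n_{\epsilon'}(m)$ and $k_1=n_{\epsilon/2}(m)$. By (11), (13) and (15), uniformly in $x\in D_b$,

$$q:=\max_{k_0\le k\le k_1}P_{m,x}(X_k\notin D_{b'})\to0\quad(m\to\infty).$$

Let $p_k$ be the probability that $D_{a'}$ is not visited at any integer time in $[m,k]$. By (12),

$$p_{k+1}-q\le\big(1-\tfrac12e^{-\epsilon/(4\theta_k)}\big)(p_k-q)\qquad(k_0\le k<k_1).$$

Therefore $p_{k_1}\le q+\exp(-\frac12S_{\epsilon/4}(k_0,k_1))$.

By (13), $S_{\epsilon/2}(m,k_0)\to0$. So $S_{\epsilon/2}(k_0,k_1)\ge\frac12$ for large $m$, and (13) gives $S_{\epsilon/4}(k_0,k_1)\to\infty$. Thus $p_{k_1}\to0$.

Since $a'\rightsquigarrow a$, (14) shows that $D_a$ is visited by time $n_\epsilon(m)$ with probability $1-o(1)$. This holds for all small $\epsilon$. Hence $b\rightsquigarrow a$, which contradicts $c\in\mathcal Z$.

A nonempty closed subset of $\mathbb R$ without isolated points is uncountable. So $\mathcal Z$ is empty.

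Finally take $a<\min H$, so that $D_a=U$, and apply (15) with $m=0$. Since $j\to\infty$ with $k$,

$$\limsup_kP(X_k\notin U)\le\sup_jP(X_j\notin D_b)$$

for every large $b$. By tightness the right side tends to zero as $b\to\infty$. This settles case (b).

**Step 5. Case (a).** By tightness, it suffices to show that $P(x_1<X_s\le x_2)\to0$ whenever $R$ has no zero in $[x_1,x_2]$. By symmetry, assume that $R>0$ there. Let $(z,z')$ be the maximal interval containing $[x_1,x_2]$ on which $R>0$. By (4), $z'<\infty$.

If $z=-\infty$, then $\Phi_u$ maps any given compact set to the right of $x_2$ for large $u$. Tightness and (8) then give the claim. So let $z$ be finite. Then $R(z)=0$ and $R'(z)\ge0$.

Fix $s$, and put $\hat\sigma(u)=\sigma(s-u)$ and $\hat W_u=W_{s-u}-W_s$. Let $Y^i$ solve

$$dY_u=-R(Y_u)du+\hat\sigma(u)d\hat W_u,\qquad Y^i_0=x_i,$$

and set $Y^i=\pm\infty$ after an explosion. The noise is additive, so this equation can be solved path by path, and distinct solutions do not cross.

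The path $u\mapsto X_{s-u}$ is also a solution. Hence $X_s\le x_i$ if and only if $X_{s-u}\le Y^i_u$. Moreover $Y^i_u$ is independent of $X_{s-u}$. If $G$ is the distribution function of $X_{s-u}$, then for each deterministic $u\le s$,

$$P(x_1<X_s\le x_2)=EG(Y^2_u)-EG(Y^1_u).$$

The right side depends only on the two marginal laws. We may therefore drive $Y^1$ and $Y^2$ by opposite Brownian motions until they meet, and let them coincide afterwards. This gives

$$P(x_1<X_s\le x_2)\le P(Y^1,Y^2\text{ have not met by time }u).\tag{16}$$

Fix a large number $A$. In each of the two cases below, we show that the right side is at most $C/\sqrt A+o(1)$ for a suitable $u=u_*$. Here $C$ does not depend on $A$, and $o(1)$ refers to $s\to\infty$. Letting $A\to\infty$ then completes the step.

*The case $R'(z)=0$.* The map $\zeta(x)=\int_x^{x_2}dy/R(y)$ is a decreasing bijection from $(z,z')$ onto $\mathbb R$. Put $v=R\circ\zeta^{-1}$. Then $v'/v=-R'\circ\zeta^{-1}$ is bounded. Both $v$ and $v'/v$ tend to zero at $+\infty$.

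Use the clock

$$Q(u)=\int_0^u\hat\sigma^2(r)v^{-2}(r)\,dr.$$

As $s\to\infty$, we have $Q(u)\to0$ for each fixed $u$, while $Q(s)\ge\theta_0/\max_{[s-1,s]}v^2\to\infty$. So $u_*=Q^{-1}(A)$ exists for large $s$, and $Q^{-1}(q)\to\infty$ for each $q>0$.

Let $\psi^i=\zeta(Y^i_u)-u$, regarded as a function of $q=Q(u)$. Itô's formula gives, for one Brownian motion $\tilde B$ and opposite signs for $i=1,2$,

$$d\psi=\pm\alpha\,d\tilde B_q+\tfrac12\alpha^2R'\big(\zeta^{-1}(u+\psi)\big)dq,\qquad\alpha=\frac{v(u)}{v(u+\psi)}.$$

For bounded $\psi$ the two coefficients are bounded, and they tend uniformly to $\pm1$ and $0$ as $u\to\infty$. Stop when $|\psi|$ reaches a large constant, and apply Doob's inequality and dominated convergence. We find that

$$\sup_{q\le A}|\psi^i_q-(\psi^i_0\pm\tilde B_q)|\to0\quad\text{in probability}.$$

The initial gap is $\zeta(x_1)$. By the reflection principle, the probability of not meeting by time $u_*$ is at most $(\zeta(x_1)+1)/\sqrt A+o(1)$.

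*The case $R'(z)>0$.* Choose $\lambda,r>0$ with $R'\ge\lambda$ on $J=[z-r,z+r]$. By (8), we may replace $[x_1,x_2]$ by a slightly enlarged backward image under the flow. So assume that $[x_1,x_2]\subset(z,z+r/2]$.

For large $s$, define $u_*\le s$ by $\int_0^{u_*}e^{2\lambda u}\hat\sigma^2du=A$. For every fixed $u_1$,

$$\int_0^{u_*}\hat\sigma^2\le\int_0^{u_1}\hat\sigma^2+Ae^{-2\lambda u_1}.$$

Hence the left side tends to zero as $s\to\infty$. On $J$ the drift $-R$ points towards $z$. So both processes stay in $J$ up to time $u_*$, with probability $1-o(1)$.

Until they meet or leave $J$,

$$e^{\lambda u}(Y_u^2-Y_u^1)\le r+M_u,$$

where $M$ is a continuous martingale with deterministic quadratic variation and $\langle M\rangle_{u_*}=4A$. So they fail to meet with probability at most $r/\sqrt A+o(1)$. This settles case (a).

**Step 6. Necessity.** This step uses only that $\mathcal A_H$ is bounded. Let $s_\infty=\int_0^\infty\eta$. Suppose that $x_t\to\mathcal A_H$ in probability but that (5) fails. Choose $m>0$ with $P(|X_s|\le m)\to1$ as $s\uparrow s_\infty$. Choose $d>0$ with $d\sup_{|x|\le8m}|R(x)|\le m$.

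There are intervals $[r_j,r_j']$ of length at most $d$ such that $r_j'\to s_\infty$, $P(|X_{r_j}|\le m)\ge\frac12$, and $\int_{r_j}^{r_j'}\sigma^2$ has a positive finite limit. They are found as follows.

- If $s_\infty=\infty$, subdivide blocks on which $\theta_n$ is bounded below, and shorten the pieces if needed.
- If $s_\infty<\infty$ and $\int_0^{s_\infty}\sigma^2=\infty$, take successive intervals with integral one.
- Otherwise keep $r_j$ fixed and close to $s_\infty$.

Consider the event that $|\int_{r_j}^u\sigma\,dW|$ stays below $5m$ on $[r_j,r_j']$ and is at least $4m$ at $u=r_j'$. It is independent of $X_{r_j}$, and its probability is bounded away from zero.

On this event, if $|X_{r_j}|\le m$, the path stays in $\{|x|\le7m\}$ and $|X_{r_j'}|\ge2m$. This contradicts the choice of $m$. ∎

The two parts of (5) have a direct interpretation. The gradient flow must run for an infinite time, and the variance injected during one unit of that time must vanish. How the variance is distributed inside the unit does not matter.

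### 2.2 Without Gradient

Now consider

$$dy_t=\eta(t)\big(R(y_t)dt+\beta(t)dB_t\big),\tag{17}$$

where $R\in C^1(\mathbb R^N,\mathbb R^N)$ and $x\cdot R(x)\le-c_0|x|$ for $|x|\ge r_0$. The target cannot always be the zero set of $R$, since there may be an attracting periodic orbit.

**Theorem 2** *Let $\Lambda$ be a compact invariant set of the flow of $R$. Assume one of the following:*

*(a) $N=1$ and $\Lambda=\{R=0\}$;*

*(b) there is a continuous function $V$, tending to infinity at infinity, which is nonincreasing along all orbits and strictly decreasing along the orbits outside $\Lambda$; the set $V(\Lambda)$ is at most countable; and the local minimum points of $V$ form a closed set.*

*Then, for every schedule, $y_t\to\Lambda$ in probability if and only if (5) holds.*

**Proof** Steps 1, 5 and 6 and the estimates (9), (10) concern only the vector field $R$. The rest of Steps 2–4 uses only the properties listed in (b), with $(V,\Lambda)$ in place of $(H,\mathcal A_H)$. The local minimum points of $V$ lie in $\Lambda$, because $V$ decreases strictly along every other orbit. ∎

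## 3 Failure Of Convergence In Dimension Two And Higher

We begin with the counterexample. It contains wells of two kinds. One kind is shallow and wide, and is emptied by steady noise. The other is deeper but has a nearby rim, and is emptied by isolated pulses. Alternating the two kinds of noise moves the process into arbitrarily small wells, from which it can be released at a chosen time.

**Example 1** Put

$$\kappa=10^{-3},\qquad\ell_k=\kappa^{k-1},\qquad\nu_k=\kappa^{(k+3)^2}\qquad(k\ge0).$$

On the negative axis place adjacent intervals $I_0^1,I_0^2,I_0^3,I_0^4,I_1^1,\dots$, from left to right, accumulating at $0$.

Fix a smooth $\omega:[0,1]\to[0,1]$ that is positive inside, vanishes to infinite order at both ends, and equals $1$ on $[\kappa/4,1-\kappa/4]$. On each interval, let $f$ be the rescaled copy of $\omega$ times the amplitude below.

| interval | $I_k^1$ | $I_k^2$ | $I_k^3$ | $I_k^4$ |
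|---|---|---|---|---|
| length | $\ell_k$ | $\ell_k$ | $\ell_{k+1}$ | $\ell_{k+2}$ |
| amplitude | $\nu_k$ | $-\nu_k^2$ | $\nu_k$ | $-\nu_k$ |

The part of an interval that corresponds to $[\kappa/4,1-\kappa/4]$ is its *plateau*. As the only exception, set $f=\nu_0$ everywhere to the left of the midpoint of $I_0^1$.

Let $p_k$ be the common endpoint of $I_k^1$ and $I_k^2$. Let $q_k$ be that of $I_k^3$ and $I_k^4$. Put

$$P_k=[p_k-\ell_k/2,\ p_k+\ell_k/2],\qquad Q_k=[q_k-\ell_{k+2}/2,\ q_k+\ell_{k+2}/2].$$

On the positive axis put $\rho_m=4^{-m}$ and $v_m=4^{-m^2}$. For $m\ge1$, let $f=v_m$ on $[\rho_m,3\rho_m]$. On $[3\rho_m,4\rho_m]$ let $f$ increase to $v_{m-1}$, by a rescaled copy of one fixed smooth step. Continue smoothly, with $|f|\le1$, so that

- $f=1$ on $[1,\frac52]$ and $f>0$ on $(0,3)$;
- $f<0$ on $(3,\infty)$ and $f=-1$ on $[4,\infty)$.

Set $f(0)=0$. The amplitudes decrease faster than any power of the lengths. So $f$ is smooth and vanishes to infinite order at $0$.

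Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$. Let $g$ be smooth and supported in $[-1,1]$, with $0\le g\le\frac12$ and $g(y)=\frac{11}{20}y^2$ for $|y|\le\frac12$. Choose $g$ so that $g'(y)=y$ has finitely many solutions. Define

$$H(x,y)=-\int_0^xf+\tfrac12y^2-\chi(x)g(y).\tag{18}$$

This function is smooth, has a bounded Hessian and satisfies (4). Its critical points are the points $(x,0)$ with $x\le0$ and $f(x)=0$, and finitely many points with $x=3$. The local minima $(p_k,0)$ accumulate at the origin, which is not a local minimum. So only the closedness assumption in Theorem 1(b) fails.

**Lemma 1** *There is $p>0$ such that the following holds for all large $L$. There is a piecewise constant $\sigma\ge0$ with $\sigma^2\le16/L$, on a time interval of length at most $e^{8L}$, for which the solution of (7) with the function (18) ends in $\{|\nabla H|\ge1/80\}$ with probability at least $p$. This holds for every starting point of norm at most $L$.*

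**Proof** Write $X=(x,y)$, and let $Z=\int\sigma\,dW^1$ be the noise in the first coordinate. The drift of $x$ is $f(x)+\chi'(x)g(y)$. Its modulus is at most $2$, and it equals $f(x)$ outside $[1,2]$.

A *pause* is a period with $\sigma=0$. A *pulse* is a period of length one with constant $\sigma>0$. Put

$$m=\lceil\log L\rceil,\qquad n=\lceil e^{6L}\rceil,\qquad\tau=\ell_0/\nu_{m+1}^2=e^{O(\log^2L)}.$$

A standard normal variable exceeds $3\sqrt L$ with probability at least $e^{-5L}$. So among $n$ independent ones at least one does, except with probability $\exp(-e^L)$.

We describe three transfers of the first coordinate. Each fails with probability at most $e^{-L}$, uniformly in the starting point and in $k\le m$.

*(i) From $P_k$ to $Q_k$.* Use $\sigma^2=\ell_k\nu_k^2/L$ during $n$ consecutive periods of length $\ell_k/\nu_k^2$. Put $w=\ell_{k+2}/4$, and consider the three walls

$$[\min P_k-w,\ \min P_k],\qquad[q_k-2w,\ q_k-w],\qquad[q_k+w,\ q_k+2w].$$

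On them the drift equals $\nu_k$, $\nu_k$ and $-\nu_k$ respectively. To cross a wall against its drift, one needs times $u<u'$ with

$$|Z_{u'}-Z_u|\ge w+\nu_k(u'-u).$$

Cut time into cells of length $w/\nu_k$. No such crossing occurs if $Z$ oscillates by less than $w/2$ in every cell. There are at most $e^{8L}$ cells, and each violates this with probability at most

$$2\exp\Big(-\frac{w\nu_k}{32\sigma^2}\Big)=2\exp\Big(-\frac{\kappa^2L}{128\nu_k}\Big)\le2e^{-10L}.$$

In one period, the increment of $Z$ has standard deviation $\ell_k/\sqrt L$. So, except with probability $\exp(-e^L)$, it exceeds $3\ell_k$ in some period.

Between the first wall and $q_k$ the drift is at least $-\nu_k^2$, and this stretch is shorter than $2\ell_k$. So $x$ has reached $q_k$ by the end of that period. The other two walls then keep it in $Q_k$.

*(ii) From $Q_k$ to $P_{k+1}$.* Repeat $n$ times a pulse with $\sigma=\ell_{k+2}/\sqrt L$, followed by a pause of length $\tau$. Call a pulse *good* if $Z$ moves by at most $\ell_{k+1}/8$ from its value at the start of the pulse. A pulse fails to be good with probability at most $2e^{-L/(128\kappa^2)}\le2e^{-10L}$.

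Let $J$ be the convex hull of $Q_k\cup P_{k+1}$. Within distance $\ell_{k+1}/4$ of $J$, the drift has modulus at most $\nu_k\le\ell_{k+2}/2$. So a good pulse moves a point of $J$ by at most $\ell_{k+1}/4$.

If this takes $x$ out of $J$, it lands on a plateau whose drift points back, and the pause returns it to $J$. The same is true for $P_{k+1}$ in place of $J$. Both intervals are forward invariant during pauses.

Except with probability $\exp(-e^L)$, the increment of $Z$ exceeds $3\ell_{k+2}$ in some pulse. After that pulse $x\ge q_k+2\ell_{k+2}$, which is past the left end of the plateau of $I_{k+1}^1$. The next pause brings $x$ into $P_{k+1}$, where it is at the end of every later pause.

*(iii) From $J_0=[\min P_0,4]$ to $P_0$.* Repeat $n$ times a pulse with $\sigma=4/\sqrt L$, followed by a pause of length $\tau$. Now call a pulse good if $Z$ moves by at most $\ell_0/8$. This fails with probability at most $2e^{-10L}$.

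A good pulse moves $x$ by at most $\ell_0/8+2\le\ell_0/4$. As in (ii), a good pulse and its pause preserve both $J_0$ and $P_0$.

Except with probability $\exp(-e^L)$, the increment of $Z$ is below $-12$ in some pulse. After that pulse $x\le-6$. The right end of $I_0^2$ lies in $[-4,0]$, so $-6$ is on its plateau. The next pause brings $x$ into $P_0$.

*Loading.* Begin with a pause of length $e^L$, which brings $x$ into $J_0$. Perform (iii), and then (i) and (ii) for $k=0,\dots,m$. With probability $1-o(1)$ we arrive at

$$x\in P_{m+1}\subset[-2\kappa^m,0].$$

Since $dy=(-y+O(1))du+\sigma\,dW^2$, we also have $|y|\le C$ at this time with probability $1-o(1)$. After a further pause of length $L$, both coordinates are $o(\rho)$, where $\rho=\rho_m$. Note that $\rho^2\le1/L$.

*Release.* For the Brownian increment over a unit of time, and for $i=1,2$, let

$$\mathcal E_i=\Big\{\sup_{u\le1}|W_u|\le2,\ \ \tfrac54\le W_1^i\le\tfrac74\Big\}.$$

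These two events have the same probability $p_0>0$.

Apply a pulse with $\sigma=\rho$. Since $f=o(\rho)$ on $[-3\rho,3\rho]$, on $\mathcal E_1$ it ends with $x\in[\rho,2\rho]$ and $|y|\le\frac12$.

Next pause for a time $5T$, where $T=\rho/v_m=4^{m^2-m}$. The coordinate $x$ stays below $3\rho$ up to time $T$. It reaches $4\rho$ by time $3T$, and it reaches $1$ by time $3T+1/v_{m-1}\le4T$. At time $5T$ it lies in $[\frac52,3]$.

Meanwhile $\dot y=(\frac{11}{10}\chi(x)-1)y$. So $y$ contracts at rate $1$ up to time $T$, and afterwards grows at rate at most $\frac1{10}$. At time $5T$ we therefore have $|y|\le e^{-T/2}=o(\rho)$.

Apply a second pulse with $\sigma=\rho$. On $\mathcal E_2$, the coordinate $x$ stays above $2$, and $dy=\frac1{10}y\,du+\rho\,dW^2$. Gronwall's inequality gives $|y|\le2.3\rho$ throughout the pulse. So it ends with $y\in[\rho,2\rho]$.

A last pause of length $10\log(1/(8\rho))$ brings $y$ into $[\frac18,\frac14]$, with $x\ge2$. There $|\partial_yH|=y/10\ge1/80$.

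The total probability is at least $p=p_0^2/2$ for large $L$. The total duration is $e^{6L+O(\log^2L)}\le e^{8L}$, and $\sigma^2\le16/L$ throughout. ∎

The example determines how small a bound on the noise must be if nothing is assumed about the critical set.

**Theorem 3** *Let $N\ge2$, and let $\varphi$ be positive and nonincreasing on $[0,\infty)$. The following are equivalent.*

*(i) For every $H\in C^\infty(\mathbb R^N)$ satisfying (4), every starting point, and every schedule satisfying (2) and*

$$\eta(t)\beta^2(t)\le\varphi\Big(\int_0^t\eta\Big),$$

*we have $x_t\to\mathcal A_H$ in probability.*

*(ii) $\varphi(s)\log s\to0$ as $s\to\infty$.*

*If (ii) fails, there is a counterexample to (i) in which $H$ has countably many critical points, $\beta\equiv1$, $\eta$ is smooth and tends to zero, and convergence fails from every starting point.*

**Proof** Sufficiency of (ii) is known [3], and it follows from Step 3. Indeed, $\theta_n\le\varphi(n)$ gives (5) and (6), and regular values are dense by Sard's theorem.

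Suppose that (ii) fails. Choose $\gamma>0$ and large numbers $s_j$ with

$$s_{j+1}>2s_j,\qquad\varphi(s_j)\log s_j\ge\gamma.$$

Apply Lemma 1 with $L_j=\frac19\log s_j$, and place the resulting time interval so that it ends at $s_j$. Its length is at most $s_j^{8/9}\le s_j/2$, so these intervals are disjoint. Put $\sigma=0$ elsewhere.

Let $\lambda^2=\gamma/288$. Replace $H$, $\sigma$ and $X$ by $\lambda^2H(\cdot/\lambda)$, $\lambda\sigma$ and $\lambda X$. This preserves (7). Now $\sigma\to0$, and on the $j$th interval

$$\sigma^2\le\frac{144\lambda^2}{\log s_j}\le\frac{\varphi(s_j)}2\le\frac\varphi2.$$

Choose a smooth positive $\tilde\sigma\to0$ with $\tilde\sigma^2\le\varphi$. We can make $\int(\tilde\sigma-\sigma)^2$ over the $j$th interval as small as we wish, separately for each $j$.

Since $\nabla H$ is globally Lipschitz, the inequalities of Gronwall and Doob compare the two solutions on that interval, uniformly in the starting point. We can thus arrange that the solution with $\tilde\sigma$, started at the beginning of the interval with norm at most $\lambda L_j$, satisfies

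$$P\big(|\nabla H(X_{s_j})|\ge\lambda/100\big)\ge p/2.$$

By Step 1, the solution started at time $0$ from any point meets this bound on the norm with probability tending to one. Hence

$$\liminf_jP\big(|\nabla H(X_{s_j})|\ge\lambda/100\big)\ge p/2.$$

As $\nabla H$ is Lipschitz, $X_s$ does not approach $\mathcal A_H$ in probability.

To return to (1), solve $s'(t)=\tilde\sigma^2(s(t))$ with $s(0)=0$, and put $\eta=s'$ and $\beta=1$. The function $\tilde\sigma$ is positive and bounded, so $s(t)$ exists for all $t$ and tends to infinity. Thus (2) holds, $\eta\to0$ and $\eta\le\varphi(\int_0^t\eta)$.

For $N>2$, add to $H$ half the sum of the squares of the remaining coordinates. ∎

## 4 Discussion

For confining $C^2$ functions and arbitrary schedules, condition (5) is necessary for convergence in probability to the critical set. It is sufficient in dimension one. It is also sufficient in every dimension when the local minima form a closed set and the critical values are countable.

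For $N\ge2$ the closedness assumption cannot be dropped. Over all smooth confining functions, a nonincreasing bound on the noise guarantees convergence in probability only if it already guarantees almost sure convergence.

One case is not settled here: $N\ge2$, with a closed set of local minima and uncountably many critical values. The hypotheses written in [8] do not exclude uncountably many critical values, so for $N\ge2$ countability is an additional assumption of ours. It enters only through the density of regular values and the fact that the set $\mathcal Z$, if nonempty, has an isolated point. The discrete-time algorithm is not treated.
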